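\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Act}{\mathcal{A}ct}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\PreSum}{\mathit{PreSum}}
\newcommand{\gw}{\mathrm{gw}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\sgn}{sign}

\begin{document}
\title{The Optimal Trade-off between Size and Deviation for Neural Network Quotients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Optimal Trade-off for Neural Network Quotients}
\institute{}
\maketitle

\begin{abstract}
Reduction by bisimulation replaces each group of neurons by one of its
members, which takes over the outgoing weights of the group. We determine how
far this quotient operation can go. Every normalized network with $d$ inputs
and $k$ hidden layers, however wide, has a quotient that deviates by at most
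$\epsilon$ on all inputs and has width $d^{O(\epsilon^{-\theta_k})}$, where
$\theta_k=2-2^{2-k}$. Here $k$ and the set of activation functions are fixed,
and $d\ge\epsilon^{-4}$. For every $k$ we prove a matching lower bound for
ReLU networks. A randomized algorithm, nearly linear in the size of the
network, attains the bound up to logarithmic factors in the exponent. In
comparison, approximate bisimulation can need a width that is a tower of $k$
exponentials. The gain comes from comparing neurons both forwards and
backwards, so that the deviation becomes a product of two errors.
\end{abstract}

\section{Introduction}
A verifier that cannot handle a large neural network can be run on a smaller
one, provided the two are close on every input. The simplest way to obtain a
smaller network is to merge neurons. One partitions each hidden layer, keeps a
representative of each group, and lets it take over the outgoing edges of its
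group. Prabhakar~\cite{prabhakar} studied this \emph{quotient} operation
through bisimulation. If the nodes in each group have equal activation
functions, biases and pre-sums, then the quotient is equivalent to the given
network. If the biases and pre-sums agree up to $\delta$, the partition is a
$\delta$-bisimulation, and the deviation can be bounded. This sets up a
trade-off between size and deviation, but leaves its rate open: how small can a
quotient be if it may deviate by $\epsilon$?

We answer this question at every fixed depth. To fix the scale, let the inputs
range over $[-1,1]^d$, and let the absolute values of the incoming weights and
the bias of each node sum to at most $1$. Let $Q_k(d,\epsilon)$ be the least
width such that every ReLU network of this kind with $k$ hidden layers has a
quotient of at most that width and deviation at most $\epsilon$. For small
$\epsilon$ and $d\ge\epsilon^{-4}$ we prove
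\[
Q_k(d,\epsilon)=d^{\,\Theta_k(\epsilon^{-\theta_k})},\qquad
\theta_k=2-2^{2-k}.
\]
For $k=1,2,3,4,\dots$ the exponents are $\theta_k=0,1,\frac32,\frac74,\dots$

The upper bound (Theorem~\ref{thm:upper}) holds for any finite set of
Lipschitz activation functions. It does not depend on the width of the given
network, and it is polynomial in $d$. Merging only similar nodes cannot
achieve this. Similarity of pre-sums can leave a tower of exponentials, and
uniform similarity of values can leave $2^{\Omega(d)}$ nodes
(Proposition~\ref{prop:tower}). We instead group nodes by two short random
labels. One describes what a node computes, and the other describes how the
next layer uses it. With randomly chosen representatives, the deviation is
governed by the \emph{product} of the errors of the two descriptions.
Balancing their lengths gives the recurrence $\theta_{j+1}=1+\theta_j/2$.

The lower bound (Theorem~\ref{thm:lower}) shows that every step of this
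recurrence is forced. It applies to all partitions and all choices of
representatives, however they are computed. The neurons of the hard network
are the words of a concatenated code. We show that a quotient which keeps most
words in one layer must also keep most words in the much larger layer that
precedes it.

We also show that the kink of the ReLU is responsible for the growth of the
exponent beyond $1$: for smooth activation functions, width
$d^{O_k(1/\epsilon)}$ suffices at every depth (Theorem~\ref{thm:smooth}).
Finally, we give a reduction algorithm that loses only logarithmic factors in
the exponent (Theorem~\ref{thm:algo}). Like bisimulation minimization, it
inspects the weights and never evaluates the network.

\paragraph{Related work.}
Besides~\cite{prabhakar}, merging into a representative is used for
compression in~\cite{srinivas} and for verification in~\cite{deepabstract}.
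Chau et al.~\cite{chau} compare syntactic and semantic criteria
experimentally, and replace neurons by linear combinations of others. These
works do not bound the size needed for a given deviation.

Width-independent bounds are known for reductions that may choose new weights.
They follow from Maurey's sampling argument, for one hidden
layer~\cite{barron} and for several~\cite{ew}; our case $k=1$ is a variant of
that argument. Rauchwerger et al.~\cite{dense} obtain such bounds for dense
networks from the weak regularity lemma~\cite{fk}, and Wang et al.~\cite{wang}
study compression for analytic activation functions. In a quotient the weights
are dictated by the partition and the representatives, and one partition has
to serve all nodes of the next layer. We know of no earlier bounds that are
tight for this operation beyond one hidden layer.

Several ingredients are borrowed. Comparing nodes by their outgoing weights is
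the idea of probabilistic bisimulation~\cite{larsen}. Errors that are products
of a primal and a dual residual are familiar from adjoint
methods~\cite{gilessuli}. We bound Gaussian widths layer by layer as
in~\cite{bm}, and we use concatenated codes~\cite{forney}. The algorithm uses
multilevel Monte Carlo~\cite{giles}, which Jacot~\cite{jacot} has applied to
the size of approximating circuits.

\section{Preliminaries}
We write $t_+=\max(t,0)$ for the ReLU and $\avg$ for an unweighted average.
Constants in $O_k$ and $\Theta_k$ depend only on $k$. The numbers
$\theta_j=2-2^{2-j}$ satisfy $\theta_1=0$ and $\theta_{j+1}=1+\theta_j/2$.
Hoeffding's inequality states that a sum of independent variables, with ranges
of lengths $\ell_i$, exceeds its mean by $t$ with probability at most
$\exp(-2t^2/\sum_i\ell_i^2)$.

\paragraph{Gaussian width.}
For a family $F$ of functions $T\to[-1,1]$, let
\[
\gw(F)=\sup_{n,\ t_1,\dots,t_n\in T}\ \E\sup_{f\in F}\frac1{\sqrt n}\sum_{l=1}^n g_lf(t_l),
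\]
where the $g_l$ are independent standard Gaussians and the points may repeat.
Negating $F$ or taking its convex hull does not change $\gw(F)$. The following
standard facts are consequences of, in this order, the Sudakov--Fernique
inequality, Gaussian concentration and Sudakov's minoration (see~\cite{blm}).
\begin{itemize}
\item[(G1)] If $\Psi:[-1,1]^p\to[-1,1]$ is $L$-Lipschitz for the Euclidean
norm, then $\gw(\{\Psi(f_1,\dots,f_p):f_l\in F_l\})\le L\sum_l\gw(F_l)$.
\item[(G2)] $\gw(F_1\cup\dots\cup F_p)\le\max_l\gw(F_l)+\sqrt{2\ln p}$.
\item[(G3)] A subset of $F$ that is $\alpha$-separated in the norm
$(\frac1n\sum_l f(t_l)^2)^{1/2}$ has at most $\exp(O(\gw(F)^2/\alpha^2))$
elements.
\end{itemize}

\paragraph{Random signs.}
Let $\Sigma_a$ be a sum of $a$ independent uniform signs, and let
$\mu(a)=\E|\Sigma_a|$.

\begin{lemma}\label{lem:signs}
The function $\mu$ is nondecreasing, and $\sqrt a/2\le\mu(a)\le\sqrt a$. If
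$R$ is odd and $0\le a\le R$, then
\[
\frac aR\le\frac{\mu(a)}{\mu(R)}\le1-\frac{R-a}{2R}.
\]
\end{lemma}
\begin{proof}
The bounds on $\mu(a)$ follow from $\E\Sigma_a^2=a$, $\E\Sigma_a^4\le3a^2$ and
H\"older's inequality. The mean of $R$ signs is the average of the means of
their $a$-element subsets, so $\mu(R)/R\le\mu(a)/a$ for $a\geq 1$. Put
$\pi_l=\Pr[\Sigma_l=0]$. Then $\mu(l+1)-\mu(l)=\pi_l$, and $\pi_l$ decreases
along even $l$. For odd $R$, each sign has correlation $\pi_{R-1}$ with
$\sgn\Sigma_R$, so $\mu(R)=R\pi_{R-1}$. At least $(R-a)/2$ of the integers
$a,\dots,R-1$ are even. Hence $\mu(R)-\mu(a)\ge(R-a)\pi_{R-1}/2$.\qed
\end{proof}

\section{Neural Networks and Quotients}
We use the layered networks of~\cite{prabhakar}, with one output. Note that
our $k$ counts only the hidden layers.

\begin{definition}
A network $\N$ has disjoint finite layers $S_0,\dots,S_{k+1}$, with $|S_0|=d$
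and $S_{k+1}=\{o\}$. Each node $v\in S_i$, $i\ge1$, has weights $W(u,v)$ for
$u\in S_{i-1}$, a bias $b(v)$, and an activation function $A_v$ from a finite
set $\Act$. On input $x\in[-1,1]^d$, the value of $u\in S_0$ is $y_u(x)=x_u$,
and the other nodes compute
\[
z_v(x)=b(v)+\sum_uW(u,v)\,y_u(x),\qquad y_v(x)=A_v(z_v(x)).
\]
The semantics of $\N$ is $\sem\N=y_o$. Its width is $\max_{1\le i\le k}|S_i|$.
In a ReLU network, all hidden nodes use the ReLU and $o$ uses the identity.
\end{definition}

\begin{definition}
$\N$ is \emph{normalized} if every $A\in\Act$ is $1$-Lipschitz and maps
$[-1,1]$ into itself, and $|b(v)|+\sum_u|W(u,v)|\le1$ for every non-input node
$v$.
\end{definition}

In a normalized network, all $z_v$ and $y_v$ take values in $[-1,1]$ and are
$1$-Lipschitz for the infinity norm. Any network with Lipschitz activation
functions can be normalized by rescaling each layer uniformly, and this
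commutes with the quotients defined next. Deviations are then measured in
units of the scale of the output. For a ReLU network without biases, this
scale is the product of the $\ell_\infty$ operator norms of the layers.

For a set $P$ of nodes, let $\PreSum(P,v)=\sum_{u\in P}W(u,v)$. We describe a
partition together with its representatives by a single map.

\begin{definition}
A \emph{merging} of $\N$ is a map $\rho$ that sends each layer into itself,
fixes the inputs, and satisfies $\rho\circ\rho=\rho$ and $A_{\rho(u)}=A_u$.
Its fixed points are the \emph{representatives}, and their preimages are the
\emph{groups}. The quotient $\N/\rho$ has the representatives as nodes, with
their biases and activation functions. The weight from $u$ to $v$ is
$\PreSum(\rho^{-1}(u),v)$. It is an \emph{$\epsilon$-quotient} if
$|\sem{\N/\rho}(x)-\sem\N(x)|\le\epsilon$ for all $x\in[-1,1]^d$.
\end{definition}

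This is the reduced system of~\cite{prabhakar}, with one representative chosen
per group. In effect, every edge that leaves $u$ now carries the value of
$\rho(u)$. A quotient of a normalized network is normalized.

In a $\delta$-bisimulation, two nodes of a group have pre-sums within $\delta$
of each other with respect to each group of the preceding layer. The deviation
bound of~\cite{prabhakar} contains $\delta$ multiplied by the number of those
groups, so this product has to be small. The next observation shows what such
a requirement can cost, even if $\delta$ is chosen separately for each layer.

\begin{proposition}\label{prop:tower}
Let $n_0=d$ and $n_i=\lceil e^{n_{i-1}/8}\rceil$. There is a normalized ReLU
network with $|S_i|=n_i$ for $i\le k$ that has the following properties.
\begin{enumerate}
\item If the groups of a merging satisfy the pre-sum condition in each layer
$i$ with some $\delta_i<1/(4|\rho(S_{i-1})|)$, then all groups are singletons.
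\item Any two nodes of $S_1$ differ by at least $1/4$ on some input.
\end{enumerate}
\end{proposition}
\begin{proof}
A Hamming ball of radius $n/4$ contains at most a fraction $e^{-n/8}$ of
$\{\pm1\}^n$. So we can greedily pick $n_i$ vectors in $\{\pm1\}^{n_{i-1}}$ at
pairwise distance at least $n_{i-1}/4$. Divide them by $2n_{i-1}$ and use them
as the incoming weights of layer $i$, with biases $1/2$. The output averages
layer $k$. Two weight vectors of a hidden layer are at $\ell_1$ distance at
least $1/4$. This gives~2, since the ReLUs of the first layer are always
active. Also, the two vectors differ by at least $1/(4n_{i-1})$ in some entry,
so~1 follows by induction on $i$.\qed
\end{proof}

\section{Two-sided Merging and Semantic Closeness}\label{sec:upper}
In this section $\N$ is normalized, $0<\epsilon\le1/2$, and
$D=2d|\Act|/\epsilon$. We fix a set $X\subseteq[-1,1]^d$ of at most
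$(2/\epsilon)^d$ points such that every input is within $\epsilon$ of $X$ in
the infinity norm.

We merge the layers in the order $k,k-1,\dots,1$. Let $\N_i$ be the quotient
in which only the layers after $i$ have been merged, so that $\N_k=\N$. Its
layers up to $i$ are those of $\N$. Passing from $\N_i$ to $\N_{i-1}$ replaces
$y_u$ by $y_{\rho(u)}$ for all $u\in S_i$. We first describe how the later
layers use a node of $S_i$.

\begin{definition}
The \emph{influence} of the nodes of $\N_i$ is given by $\omega(o)=1$ and
$\omega(u)=\sum_v|W(u,v)|\,\omega(v)$, with the weights of $\N_i$. Let $V$ be
layer $i+1$ of $\N_i$. The \emph{backward function} of $u\in S_i$ is
\[
B_u:\{\pm1\}^V\to[-1,1],\qquad
B_u(g)=\frac1{\omega(u)}\sum_{v\in V}W(u,v)\,\omega(v)\,g_v ,
\]
with $B_u=0$ if $\omega(u)=0$.
\end{definition}

The influences in any one layer sum to at most $1$.

\begin{lemma}\label{lem:dev}
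For every input $x$,
\[
|\sem{\N_{i-1}}(x)-\sem{\N_i}(x)|\le
\max_{g}\sum_{u\in S_i}\omega(u)B_u(g)\big(y_{\rho(u)}(x)-y_u(x)\big).
\]
\end{lemma}
\begin{proof}
Let $\Delta_v$ be the change in $z_v$. Since the activation functions are
$1$-Lipschitz, the sum of $\omega(v)|\Delta_v|$ over a layer does not increase
from layer $i+1$ to the output. For $v\in V$ we have
$\Delta_v=\sum_uW(u,v)(y_{\rho(u)}-y_u)$. Take $g_v$ to be the sign of
$\Delta_v$.\qed
\end{proof}

The bound pairs two families of functions, $(y_u)$ and $(B_u)$. We will
describe each by short labels. A description only has to be accurate on
average over the nodes, and the nodes that it describes badly may change with
the argument.

\begin{definition}
Let $(f_u)_{u\in S_i}$ be functions from a finite set $T$ to $[-1,1]$. An
\emph{$\alpha$-sketch} of size $M$ consists of independent random labels
$c(u)$ from a set of at most $M$ labels, and a fixed function
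$\hat f_c:T\to[-1,1]$ for each label $c$, such that
\[
\sum_u\omega(u)\,\E\big(f_u(t)-\hat f_{c(u)}(t)\big)^2\le\alpha^2
\qquad\text{for all }t\in T.
\]
\end{definition}

Suppose we have sketches of $(f_u)$ on $T$ and of $(h_u)$ on $T'$. Put
\[
\tau=\frac{\epsilon^4}{8\ln(15k|T||T'|)} .
\]
The procedure $\mathit{Merge}$ does the following.
\begin{enumerate}
\item Each node with $\omega(u)\ge\tau$ forms its own group. The other nodes
are \emph{light}.
\item Draw both labels for each light node. Cut the light nodes with a given
pair of labels greedily into groups, closing a group once its total influence
reaches $\tau$.
\item In each group, independently, draw the representative with probability
proportional to $\omega$. In a group of influence $0$, choose it arbitrarily.
\end{enumerate}

The next lemma is the source of the gain: the errors of the two sketches
multiply.

\begin{lemma}\label{lem:merge}
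Let $\alpha,\beta\ge\epsilon$. Given an $\alpha$-sketch of $(f_u)$ of size $M$
and a $\beta$-sketch of $(h_u)$ of size $M'$, $\mathit{Merge}$ produces at
most $MM'+1/\tau$ groups. With probability at least $1-1/(3k)$, for all
$t\in T$ and $t'\in T'$,
\begin{align}
\Big|\sum_u\omega(u)\,h_u(t')\big(f_{\rho(u)}(t)-f_u(t)\big)\Big|
&\le2\alpha\beta+\epsilon,\label{eq:prod}\\
\sum_u\omega(u)\big(f_{\rho(u)}(t)-f_u(t)\big)^2&\le4\alpha^2+\epsilon.
\label{eq:sq}
\end{align}
\end{lemma}
\begin{proof}
All groups have influence at least $\tau$, except for at most one per pair of
labels. This gives the count. Only light nodes contribute to \eqref{eq:prod}
and \eqref{eq:sq}, and all sums below are over light nodes and their groups.
We omit the arguments $t,t'$, and put
$p=\exp(-\epsilon^4/(8\tau))=1/(15k|T||T'|)$.

Consider the labels first. The terms of $\sum_u\omega(u)(f_u-\hat f_{c(u)})^2$
are independent and lie in $[0,4\omega(u)]$, and $\sum_u\omega(u)^2\le\tau$.
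By Hoeffding's inequality, the sum exceeds $\alpha^2+\epsilon^2$ with
probability at most $p$. The same applies to $h$. So, except with probability
$(|T|+|T'|)p$, we have for all arguments
\begin{equation}\label{eq:labels}
\sum_u\omega(u)(f_u-\hat f_{c(u)})^2\le2\alpha^2,\qquad
\sum_u\omega(u)(h_u-\hat h_{c'(u)})^2\le2\beta^2,
\end{equation}
where $c'(u)$ is the second label.

Fix such labels. Let $\bar f_u$ be the $\omega$-weighted mean of $f$ over the
group of $u$. Among functions constant on groups, $\bar f$ is closest to $f$,
so $\sum_u\omega(u)(f_u-\bar f_u)^2\le2\alpha^2$. Over the choice of
representatives, $\E f_{\rho(u)}=\bar f_u$. On each group, $\hat h_{c'(u)}$ is
constant and $\omega(u)(\bar f_u-f_u)$ sums to zero. So the sum in
\eqref{eq:prod} has mean
\[
\sum_u\omega(u)\,(h_u-\hat h_{c'(u)})(\bar f_u-f_u).
\]
By Cauchy--Schwarz and \eqref{eq:labels}, this is at most $2\alpha\beta$ in
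absolute value. The sum in \eqref{eq:sq} has mean
$2\sum_u\omega(u)(f_u-\bar f_u)^2\le4\alpha^2$.

In both sums, the groups $P$ contribute independently, with ranges of length
at most $4\omega(P)$. Since $\omega(P)\le2\tau$, we have
$\sum_P\omega(P)^2\le2\tau$. A deviation of $\epsilon$ in a given direction
therefore has probability at most $\exp(-\epsilon^2/(16\tau))\le p$. The total
failure probability is at most $5|T||T'|p=1/(3k)$.\qed
\end{proof}

\begin{example}
Bisimilar nodes compute the same function, so a common label describes their
values without error. At the other extreme, nodes whose outgoing weights are
positive multiples of one another have the same backward function. They can
share a label even if they compute unrelated functions. In the last hidden
layer, the only nonzero backward functions are $g\mapsto g_o$ and
$g\mapsto-g_o$.
\end{example}

It remains to construct the sketches. The cost of the backward sketch depends
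on the size of the layer that has just been merged.

\begin{lemma}\label{lem:back}
The functions $(B_u)$ have a $\beta$-sketch of size
$(2|V|)^{\lceil\beta^{-2}\rceil}$. If $|V|=1$, they have a $0$-sketch of size
$2$.
\end{lemma}
\begin{proof}
Nodes of influence $0$ get any label. For the others, draw $v\in V$ with
probability $|W(u,v)|\,\omega(v)/\omega(u)$ and let $\sigma=\sgn W(u,v)$. Then
$\E[\sigma g_v]=B_u(g)$. The label is a list of $r=\lceil\beta^{-2}\rceil$
independent pairs $(v,\sigma)$. It stands for the mean of the $r$ numbers
$\sigma g_v$, which has variance at most $1/r$. If $|V|=1$, a single pair is
exact.\qed
\end{proof}

The cost of the forward sketch does not depend on the size of any hidden
layer.

\begin{lemma}\label{lem:fwd}
Let $0<\alpha\le1$.
\begin{enumerate}
\item Any family $F=(f_u)_{u\in S_i}$ on a finite set $T$ has an
$\alpha$-sketch of size
$\lceil32\alpha^{-4}\ln(2|T|)\rceil\exp(O(\gw(F)^2/\alpha^2))$.
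\item In each layer of a normalized network, the families $\{y_v\}$ and
$\{z_v\}$ have Gaussian width $O(k\sqrt{\ln D})$.
\end{enumerate}
Hence, for $\alpha\ge\epsilon$, the family $(y_u)_{u\in S_i}$ on $X$ has an
$\alpha$-sketch of size $D^{O(k^2/\alpha^2)}$.
\end{lemma}
\begin{proof}
1. Let $M$ be the bound in (G3) for separation $\alpha/2$. For a map
$\phi:S_i\to S_i$ with at most $M$ values, let
\[
\ell(\phi,t)=\sum_u\omega(u)(f_u(t)-f_{\phi(u)}(t))^2\in[0,4].
\]
Given a distribution on $T$ with rational probabilities, map each node to the
nearest member of a maximal $(\alpha/2)$-separated subset. This gives a map
$\phi$ with $\E_t\,\ell(\phi,t)\le\alpha^2/4$. There are finitely many maps,
so by continuity such a map exists for every distribution. By the minimax
theorem, some random map satisfies $\E_\phi\,\ell(\phi,t)\le\alpha^2/4$ for
all $t$.

Draw $L=\lceil32\alpha^{-4}\ln(2|T|)\rceil$ independent copies of it. By
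Hoeffding's inequality and a union bound, some outcome $\phi_1,\dots,\phi_L$
has $\avg_l\ell(\phi_l,t)\le\alpha^2$ for all $t$. Fix it. Label $u$ by
$\phi_l(u)$, where $l$ is uniform and independent for each $u$, and put
$\hat f_c=f_c$.

2. By (G2), the inputs have width at most $\sqrt{2\ln d}$. Let $Y$ be the
family of values of a layer. The pre-activations $z_v$ of the next layer lie
in the convex hull of $Y\cup(-Y)\cup\{1\}\cup\{-1\}$, so their width is at
most $\gw(Y)+2$. By (G1) and (G2), applying the activation functions adds at
most $\sqrt{2\ln|\Act|}$.\qed
\end{proof}

We now balance the two sketches in every layer.

\begin{theorem}\label{thm:upper}
Every normalized network with $k$ hidden layers has an $\epsilon$-quotient of
width at most $D^{O_k(\epsilon^{-\theta_k})}$, where $D=2d|\Act|/\epsilon$.
\end{theorem}
\begin{proof}
For $j=1,\dots,k$, merge layer $i=k+1-j$ with the parameters
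\[
\alpha_j=\epsilon^{\theta_j/2},\qquad\beta_j=\epsilon^{1-\theta_j/2}.
\]
Both lie in $[\epsilon,1]$, and their product is $\epsilon$. Apply
$\mathit{Merge}$ to the $\alpha_j$-sketch of $(y_u)$ on $X$ from
Lemma~\ref{lem:fwd} and the $\beta_j$-sketch of $(B_u)$ from
Lemma~\ref{lem:back}. Append $A_u$ to the forward label, so that the nodes of
a group have the same activation function. Fix an outcome that satisfies
\eqref{eq:prod}. By Lemma~\ref{lem:dev}, this step changes the output by at
most $3\epsilon$ on $X$. Both $\N$ and $\N_0$ are $1$-Lipschitz, so they
differ by at most $(3k+2)\epsilon$ on every input.

Let $M_j$ be the number of groups made in step $j$, and let $M_0=1$. We show
by induction that $\ln(2M_j)=O_k(\epsilon^{-\theta_j}\ln D)$. In step $j$ we
have $|T'|=2^{M_{j-1}}$, so $1/\tau\le D^{O_k(1)}M_{j-1}$. The forward sketch
has size $D^{O_k(\epsilon^{-\theta_j})}$. The backward sketch has size $2$ for
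$j=1$. For $j\ge2$, the logarithm of its size is at most
\[
2\beta_j^{-2}\ln(2M_{j-1})
=O_k(\epsilon^{\theta_j-2-\theta_{j-1}}\ln D)
=O_k(\epsilon^{-\theta_j}\ln D),
\]
because $\theta_{j-1}=2\theta_j-2$. The count in Lemma~\ref{lem:merge}
completes the induction. Finally, run the construction with $\epsilon/(3k+2)$
in place of $\epsilon$.\qed
\end{proof}

\begin{remark}
The dependence on $k$ need not hide a tower. Taking $\alpha=\epsilon$ and
$\beta=1$ in every layer, with a single backward label, gives width
$(kD)^{O(k^4/\epsilon^2)}$ with an absolute constant.
\end{remark}

Lemma~\ref{lem:dev} guards against every sign pattern $g$. For smooth
activation functions, such as $\tanh$ and the logistic function, it is enough
to guard against the gradients that actually occur.

\begin{theorem}\label{thm:smooth}
Suppose, in addition, that every $A\in\Act$ has a $1$-Lipschitz derivative.
Then there is an $\epsilon$-quotient of width at most $D^{O_k(1/\epsilon)}$.
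\end{theorem}
\begin{proof}
By the chain rule, the derivative of the output of $\N_i$ with respect to the
value of $u\in S_i$ is $\omega(u)h_u(x)$. Here $h_u$ is a convex combination,
over the paths from $u$ to $o$, of products $\pm\prod_vA_v'(z_v(x))$ with
$k+1-i$ factors. Since $\N_i$ is normalized, Lemma~\ref{lem:fwd}, (G1) and
(G2) give $\gw(\{h_u\})=O_k(\sqrt{\ln D})$. So both $(y_u)$ and $(h_u)$ have
$\sqrt\epsilon$-sketches on $X$ of size $D^{O_k(1/\epsilon)}$. Apply
$\mathit{Merge}$ to them, again appending $A_u$ to the label.

Fix $x\in X$. By \eqref{eq:prod}, the first-order change of the output is at
most $3\epsilon$. Let $\Delta_v$ be the true change of $z_v$ at a later node.
Linearizing $A_v$ causes an error of at most $\Delta_v^2/2$, which the
linearized network passes to the output with a factor of at most $\omega(v)$.
By Jensen's inequality and \eqref{eq:sq},
$\sum_v\omega(v)\Delta_v^2\le5\epsilon$ in every later layer. So each step
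changes the output by $O(k\epsilon)$, and we conclude as in
Theorem~\ref{thm:upper}.\qed
\end{proof}

\section{Code Networks and the Limits of Merging}\label{sec:lower}
We now show that Theorem~\ref{thm:upper} is optimal for ReLU networks. Fix
$k\ge1$, let $\epsilon$ be sufficiently small in terms of $k$, and let
$d\ge\epsilon^{-4}$. Put
\[
\eta=2^{-k^2-1},\qquad K=80\cdot8^k .
\]
Let $R_1=1$. For $j<k$, let $s_j$ be the largest odd integer with
\begin{equation}\label{eq:s}
48K\epsilon\,s_j\sqrt{R_j}\le\eta,
\end{equation}
and let $R_{j+1}=s_jR_j$. By induction,
$R_j=\Theta_k(\epsilon^{-\theta_j})$ and
$s_j=\Theta_k(\epsilon^{-2^{1-j}})$. In particular, each $s_j$ tends to
infinity as $\epsilon\to0$. All $R_j$ are odd, $R_j\le\epsilon^{-2}$, and
$s_j\le1/\epsilon$. Let $q$ be the largest power of two with $kqR_k\le d$.
Then $q\ge\sqrt d/(2k)\ge d^{1/3}\ge s_j$.

The neurons will be indexed by nested families of sets with small
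intersections.

\begin{lemma}\label{lem:code}
There are a set $I$ of size $qR_k$ and families $\C_j$ of $R_j$-element
subsets of $I$, for $1\le j\le k$, such that:
\begin{enumerate}
\item $\C_1$ consists of all singletons, and $|\C_k|\ge q^{R_k/2^{k-1}}$.
\item Each $u\in\C_{j+1}$ contains exactly $s_j$ members of $\C_j$, and they
partition $u$. Each $v\in\C_j$ lies in the same number of members of
$\C_{j+1}$.
\item Distinct $u,u'\in\C_j$ satisfy $|u\cap u'|\le(1-2^{1-j})R_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
We define codes $E_j\subseteq\mathbb F_q^{R_j}$, starting with
$E_1=\mathbb F_q$. Identify $E_j$ with a finite field of the same size, and
fix $s_j$ distinct elements of it. A word of $E_{j+1}$ lists the values at
these elements of a polynomial of degree at most $(s_j-1)/2$. Then
$|E_{j+1}|=|E_j|^{(s_j+1)/2}$ is again a power of two. Distinct words differ
in more than half of their $s_j$ entries, so $E_j$ has relative distance at
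least $2^{1-j}$ over $\mathbb F_q$. Each entry of a uniform word of $E_{j+1}$
is uniform in $E_j$.

Let $I=\{1,\dots,R_k\}\times\mathbb F_q$. Cut $\{1,\dots,R_k\}$ into
consecutive intervals of length $R_j$. The members of $\C_j$ are the graphs of
the words of $E_j$ placed on these intervals.\qed
\end{proof}

The network $\N^*$ has inputs $x_t$ for $t\in J=\{1,\dots,k\}\times I$, and
ignores the remaining $d-|J|$ inputs. We view $x$ as $k$ blocks
$x^1,\dots,x^k\in[-1,1]^I$. For a vector $\xi$ indexed by $I$ and
$v\subseteq I$, write $\xi(v)=\sum_{t\in v}\xi_t$. Hidden layer $i$ has two
types of nodes: a \emph{wire} $w_{i,t}$ for each $t\in J$, and a \emph{code
node} for each $v\in\C_j$, where $j=k+1-i$ is called the \emph{level}. Writing
$w_{i,t}$ also for the value of a wire, we set
\begin{align*}
w_{1,t}&=\big(\tfrac12-\tfrac12x_t\big)_+,\qquad
w_{i,t}=\big(\tfrac14+\tfrac12w_{i-1,t}\big)_+ &&(i\geq 2),\\
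y_v&=\big(\tfrac18\,x^k(v)/R_k\big)_+&&(v\in\C_k),\\
y_v&=\Big(\tfrac18\avg_{u\supseteq v}y_u
+\tfrac18\avg_{t\in v}\big(\tfrac12-w_{k-j,(j,t)}\big)\Big)_+
&&(v\in\C_j,\ j<k),\\
y_o&=\tfrac18\avg_{v\in\C_1}y_v+\tfrac18\avg_{t\in J}\big(\tfrac12-w_{k,t}\big).
\end{align*}
Here and below, $u\supseteq v$ ranges over $\C_{j+1}$. This is a normalized
ReLU network. Its wires compute $w_{i,t}=\frac12-2^{-i}x_t$. With
$\lambda_j=2^{j-k}/8$, the code nodes of level $j$ therefore satisfy
\begin{equation}\label{eq:code}
y_v=\Big(\tfrac18\avg_{u\supseteq v}y_u+\lambda_j\,x^j(v)/R_j\Big)_+ ,
\end{equation}
where the first term is absent for $j=k$.

Let $\N^*/\rho$ be any $\epsilon$-quotient. Our goal is to show that half of
the nodes in $\C_k$ are representatives. For every node $v$, representative or
not, define $y'_v=A_v(b(v)+\sum_uW(u,v)y'_{\rho(u)})$, with $y'=x$ on the
inputs. Then $y'_o=\sem{\N^*/\rho}$.

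First we dispose of groups that mix the two types. Call a hidden node $u$
\emph{misplaced} if $u$ and $\rho(u)$ have different types. The \emph{repaired
values} $y''_v$ are defined by the same recursion as $y'_v$, except that the
edges leaving a misplaced node carry a constant. This constant is $0$ for a
code node and $\frac12$ for a wire.

\begin{lemma}\label{lem:types}
$|y''_o(x)-y_o(x)|\le5\epsilon$ for every input $x$.
\end{lemma}
\begin{proof}
Let $e(v)=0$ in layer $1$. In later layers let $e(v)=\sum_u|W(u,v)|\,e^*(u)$,
where $e^*(u)=1$ if $u$ is misplaced and $e^*(u)=e(\rho(u))$ otherwise. The
hidden values $y'_v$ lie in $[0,1]$, so induction gives
$|y'_v(x)-y''_v(x)|\le e(v)$ for all $x$. It suffices to prove
$e(o)\le4\epsilon$.

Consider the input $x=0$. By induction, $y'_v\in[\frac14,\frac12]$ for wires
and $y'_v\in[0,\frac18]$ for code nodes, and no pre-activation is negative.
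Let $\iota(v)=\frac12$ for wires, and $\iota(v)=0$ for code nodes and $o$. Put
$a(v)=|y'_v-\iota(v)|$. The defining formulas show that, after layer $1$,
\[
a(v)=\sum_u|W(u,v)|\,|y'_{\rho(u)}-\iota(u)| .
\]
The last factor is at least $\frac14$ if $u$ is misplaced, and equals
$a(\rho(u))$ otherwise. Hence $a(v)\ge e(v)/4$ for all $v$. Since $y_o(0)=0$,
we have $a(o)\le\epsilon$.\qed
\end{proof}

From now on we redefine $\rho(u)=\emptyset$ for a misplaced code node, and put
$y''_\emptyset=0$. This does not change which nodes are representatives. Next
we show that the wires are intact once a few inputs are set to zero.

\begin{lemma}\label{lem:wires}
There is a set $I_0\subseteq I$ with
$\gamma:=|I\setminus I_0|/|I|=O_k(\epsilon)$ such that the following hold
whenever all blocks of $x$ vanish outside $I_0$:
\begin{gather}
y''_v=\Big(\tfrac18\avg_{u\supseteq v}y''_{\rho(u)}+\lambda_j\,x^j(v)/R_j\Big)_+
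\qquad(v\in\C_j),\label{eq:rep}\\
\Big|\avg_{v\in\C_1}y''_{\rho(v)}-\avg_{v\in\C_1}y_v\Big|\le40\epsilon .
\label{eq:top}
\end{gather}
\end{lemma}
\begin{proof}
After the repair, the edges leaving a wire of layer $i$ carry either $\frac12$
or $\frac12-2^{-i}x_t$ for some $t\in J$. Let $f$ be the fraction of $t\in J$
that do not occur in this way in layer $k$. Set these inputs to $-1$ and the
others to $0$. All code nodes of $\N^*$ then vanish, so $y_o=-2^{-k}f/8$. On
the other hand, $y''_o\ge0$. By Lemma~\ref{lem:types},
$f\le40\cdot2^k\epsilon$.

An input that occurs in layer $k$ passes through a representative wire in
every layer. So each layer has at most $f|J|$ wires that are not
representatives, and hence at most $f|J|$ wires that represent another wire.
Call $t\in J$ \emph{clean} if, for every $i$, the wire $w_{i,t}$ is a
representative and represents no other wire. At most $2kf|J|$ inputs are not
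clean. Let $I_0$ consist of those $t\in I$ for which all $(j,t)$ are clean.
Then $\gamma\le2k^2f$.

Suppose $x$ vanishes at all inputs that are not clean. By induction on $i$,
the edges leaving $w_{i,t}$ carry $\frac12-2^{-i}x_t$ for every $t$. For clean
$t$ this is immediate. For any other $t$, the wire is misplaced or is
represented by some $w_{i,t'}$ with $t'$ not clean, and in both cases the
value carried is $\frac12$. This proves \eqref{eq:rep}. The wire terms of
$y_o$ and $y''_o$ now agree, so Lemma~\ref{lem:types} gives
\eqref{eq:top}.\qed
\end{proof}

Let $p_j$ be the fraction of nodes in $\C_j$ that are not representatives, and
let $P_j=p_1+\dots+p_j$. The main step passes from one level to the next. We
feed the same random signs to both levels. The ReLU at $v$ then measures the
correlation between its own signs and those of its predecessors, and this
correlation is largest when the predecessors contain $v$. A merging can lower
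it but cannot raise it appreciably, so losses at some nodes cannot be made up
at others.

\begin{lemma}\label{lem:level}
We have $p_1\le\eta$, and $p_{j+1}\le2^{j+1}(\eta+P_j)$ for $1\le j<k$.
\end{lemma}
\begin{proof}
Let $x^1_t=1$ if $t\in I_0$ and $\{t\}$ is not a representative, and set all
other inputs to $0$. The first average in \eqref{eq:top} is $0$, and the
second is at least $\lambda_1(p_1-\gamma)$. So $p_1=O_k(\epsilon)\le\eta$.

Now fix $j<k$, and write $R=R_j$, $s=s_j$ and $\kappa=1/(4s)$.

\smallskip\noindent\emph{The nodes in use.}
Let $\nu_1$ be the law of $\rho(v)$ for uniform $v\in\C_1$. Let $\nu_{l+1}$ be
the law of $\rho(u)$, where $v\sim\nu_l$ and $u\supseteq v$ is uniform; the
state $\emptyset$ is absorbing. Without $\rho$, this chain is uniform at every
level, by Lemma~\ref{lem:code}. The two chains can be coupled to agree until
the uniform one meets a node that is not a representative. Hence $\nu_j$ is
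within total variation distance $P_j$ of the uniform distribution on $\C_j$.

\smallskip\noindent\emph{The test.}
Let $\zeta$ have independent uniform signs on $I_0$ and zeros elsewhere.
Consider the two inputs with $x^{j+1}=\zeta$, $x^j=\pm\zeta$ and all other
blocks zero. By \eqref{eq:rep}, the levels beyond $j+1$ vanish, and for
$v\in\C_j$,
\[
y''_v=\frac{\lambda_j}R\big(\pm\zeta(v)+Z_v\big)_+,\qquad
Z_v=\kappa\avg_{u\supseteq v}\zeta(\rho(u))_+ .
\]
The levels $j-1,\dots,1$ only average nonnegative numbers and divide by $8$.
So the first average in \eqref{eq:top} equals $8^{1-j}\,\E_{v\sim\nu_j}y''_v$.
Define
\[
\psi_v(z)=(\zeta(v)+z)_+-(-\zeta(v)+z)_+,\qquad
\Phi_\rho(v)=\E_\zeta\,\psi_v(Z_v),
\]
and $\Phi_\rho(\emptyset)=0$. By \eqref{eq:code}, the same formulas describe
$\N^*$, with the identity in place of $\rho$. Subtract the two instances of
\eqref{eq:top} and average over $\zeta$. Since $80\cdot8^{j-1}/\lambda_j\le K$,
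\begin{equation}\label{eq:test}
\E_{v\sim\nu_j}\Phi_\rho(v)\ge\avg_{v\in\C_j}\Phi_{\mathrm{id}}(v)-K\epsilon R .
\end{equation}

\smallskip\noindent\emph{An upper bound for the quotient.}
Let $Z_v^0=\kappa\avg_{u\supseteq v}\zeta(\rho(u)\setminus v)_+$. It is
independent of the symmetric variable $\zeta(v)$, so $\E\,\psi_v(Z_v^0)=0$.
The function $\psi_v$ has slope $\sgn\zeta(v)$ where $|z|<|\zeta(v)|$, and
slope $0$ elsewhere. For real $a,a'$ we have
$|a_+-a'_+|+|(-a)_+-(-a')_+|=|a-a'|$. As $\zeta$ and $-\zeta$ have the same
law, every set $U\subseteq I$ satisfies
\begin{equation}\label{eq:half}
\E\,\big|\zeta(U)_+-\zeta(U\setminus v)_+\big|=\tfrac12\,\mu(|U\cap v\cap I_0|).
\end{equation}
Therefore
\begin{equation}\label{eq:up}
\Phi_\rho(v)\le\E|Z_v-Z_v^0|\le\frac\kappa2\avg_{u\supseteq v}\mu(|\rho(u)\cap v|).
\end{equation}

\smallskip\noindent\emph{A lower bound for $\N^*$.}
Now form $Z_v$ and $Z_v^0$ with the identity in place of $\rho$. Every term of
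$Z_v-Z_v^0$ is zero or has the sign of $\zeta(v)$. So \eqref{eq:half} gives
$\E|Z_v-Z_v^0|=\frac\kappa2\mu(|v\cap I_0|)$. Also
$|Z_v-Z_v^0|\le\kappa|\zeta(v)|$. We claim that
\[
\psi_v(Z_v)-\psi_v(Z_v^0)\ge|Z_v-Z_v^0|-2\kappa Z_v^0 .
\]
If $Z_v^0\le|\zeta(v)|/2$, then both arguments lie in $[0,|\zeta(v)|]$, and
the left side equals $|Z_v-Z_v^0|$. Otherwise the left side is nonnegative and
the right side is negative. This proves the claim. Since
$\E Z_v^0\le\kappa\sqrt{sR}$, we obtain
$\Phi_{\mathrm{id}}(v)\ge\frac\kappa2\mu(|v\cap I_0|)-2\kappa^2\sqrt{sR}$.
A uniform element of a uniform $v\in\C_j$ is uniform in $I$. So
Lemma~\ref{lem:signs} gives
\begin{equation}\label{eq:down}
\avg_{v\in\C_j}\Phi_{\mathrm{id}}(v)\ge
\frac\kappa2(1-\gamma)\mu(R)-2\kappa^2\sqrt{sR}.
\end{equation}

\smallskip\noindent\emph{Comparison.}
Insert \eqref{eq:up} and \eqref{eq:down} into \eqref{eq:test}, divide by
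$\kappa\mu(R)/2$, and use $\mu(R)\ge\sqrt R/2$. The function of $v$ on the
left then takes values in $[0,1]$. So replacing $\nu_j$ by the uniform
distribution costs at most $P_j$, and
\[
\avg_{v\in\C_j}\ \avg_{u\supseteq v}\frac{\mu(|\rho(u)\cap v|)}{\mu(R)}
\ge1-\gamma-\frac2{\sqrt s}-16K\epsilon s\sqrt R-P_j\ge1-\eta-P_j .
\]
The last step uses \eqref{eq:s} and that $\epsilon$ is small. In the double
average, $u$ is uniform in $\C_{j+1}$ and $v$ is uniform among the $s$ sets
that partition $u$. By Lemma~\ref{lem:signs}, the double average is at most
\[
1-\frac12\avg_{u\in\C_{j+1}}\Big(1-\frac{|\rho(u)\cap u|}{R_{j+1}}\Big).
\]
By Lemma~\ref{lem:code}, the bracket is at least $2^{-j}$ whenever
$\rho(u)\ne u$. Hence $2^{-j-1}p_{j+1}\le\eta+P_j$.\qed
\end{proof}

\begin{theorem}\label{thm:lower}
For every $k\ge1$ there are $c_k,\epsilon_k>0$ with the following property.
For all $\epsilon\le\epsilon_k$ and $d\ge\epsilon^{-4}$, there is a normalized
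ReLU network with $d$ inputs and $k$ hidden layers all of whose
$\epsilon$-quotients have width at least $d^{\,c_k\epsilon^{-\theta_k}}$.
Consequently, in this range,
\[
\ln Q_k(d,\epsilon)=\Theta_k\big(\epsilon^{-(2-2^{2-k})}\ln d\big).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:level}, $P_1+\eta\le2\eta$ and
$P_{j+1}+\eta\le2^{k+1}(P_j+\eta)$. So $p_k\le2^{k^2}\eta=1/2$. The first
hidden layer of the quotient therefore has at least
\[
\tfrac12|\C_k|\ge\tfrac12\,d^{\,R_k/(3\cdot2^{k-1})}
\]
nodes, where $R_k=\Theta_k(\epsilon^{-\theta_k})$. The matching upper bound is
Theorem~\ref{thm:upper}, since $\ln D=O(\ln d)$ here.\qed
\end{proof}

\begin{remark}
Suppose instead that the surviving edges may be given new weights. Working
back from the output, sample $O_k(d\epsilon^{-2}\ln(1/\epsilon))$ incoming
edges for each surviving node. By Hoeffding's inequality on a grid, this gives
deviation $\epsilon$ at width $(d/\epsilon)^{O_k(1)}$, in the manner
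of~\cite{barron,ew}. So from two hidden layers on, Theorem~\ref{thm:lower}
separates merging from pruning with reweighting, by a factor exponential in
$1/\epsilon$.
\end{remark}

\section{Reduction algorithm}
The only step of Section~\ref{sec:upper} that is not efficient is the minimax
argument in Lemma~\ref{lem:fwd}. We replace it by a label that records a
random sample of the paths that lead into a node.

\begin{lemma}\label{lem:mlmc}
Let $\N$ be normalized, $i\le k$ and $\epsilon\le\alpha\le1$. The family
$(y_u)_{u\in S_i}$ has an $\alpha$-sketch whose labels are strings of length
$O_k(\alpha^{-2}\ln^{2i}(4/\alpha))$ over an alphabet of size $O_k(D)$. A
label can be drawn by sampling one incoming edge, at most, per symbol.
\end{lemma}
\begin{proof}
By induction on $i$, we construct for each $\alpha\in(0,1]$ a random function
$Y_{u,\alpha}$ into $[-1,1]$ with
$\E(Y_{u,\alpha}(x)-y_u(x))^2\le\alpha^2$ for all $x$. The label will
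determine this function. For an input node, $Y_{u,\alpha}=y_u$, and the label
is its index.

Let $u\in S_i$ with $i\ge1$. Draw $w\in S_{i-1}$ with probability $|W(w,u)|$
and put $\sigma=\sgn W(w,u)$. With the remaining probability, take any $w$ and
$\sigma=0$. Then $z_u=b(u)+\E[\sigma y_w]$. Let
$L=\lceil\log_2(4/\alpha)\rceil$. Write $Y^l_w$ for an independent copy of
$Y_{w,2^{-l}}$ if $l\ge1$, and let $Y_w^0=0$. For $1\le l\le L$, let $H_l$ be
the mean of
\[
n_l=\lceil36L\,4^{-l}\alpha^{-2}\rceil
\]
independent copies of $\sigma(Y^l_w-Y^{l-1}_w)$, each with a fresh pair
$(w,\sigma)$.

Each copy has second moment at most $9\cdot4^{-l}$, so $\sum_lH_l$ has
variance at most $\alpha^2/4$. Its mean telescopes to $\E[\sigma Y_w^L]$,
which is within $\alpha/4$ of $\E[\sigma y_w]$. Let $\tilde b$ be a multiple
of $2^{-L}$ within $\alpha/4$ of $b(u)$. Then $\tilde b+\sum_lH_l$ has root
mean square distance at most $\alpha$ from $z_u$. Clip it to $[-1,1]$ and
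apply $A_u$ to obtain $Y_{u,\alpha}$.

The label lists $A_u$, $\tilde b$, and the signs and labels of all copies, in
a fixed order. Since $\sum_ln_l4^l=O(L^2\alpha^{-2})$, the bound on the length
follows by induction. All accuracies used in the recursion are at least
$8^{-k}\alpha$, which bounds the number of possible rounded biases.\qed
\end{proof}

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: Two-sided reduction}\\
\textbf{Input:} a normalized network $\N$ and $0<\epsilon\le1/2$.\quad
\textbf{Output:} a quotient of $\N$.
\begin{enumerate}
\item Replace $\epsilon$ by $\epsilon/(3k+2)$.
\item For $j=1,\dots,k$, with $i=k+1-j$:
\begin{enumerate}
\item compute the influences of layers $i+1$ and $i$ in the current network;
\item run $\mathit{Merge}$ on $S_i$, using the forward labels of
Lemma~\ref{lem:mlmc} with $\alpha=\epsilon^{\theta_j/2}$ and the backward
labels of Lemma~\ref{lem:back} with $\beta=\epsilon/\alpha$;
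\item delete the nodes of $S_i$ that are not representatives, and replace the
weights into layer $i+1$ by the pre-sums.
\end{enumerate}
\item Return the current network.
\end{enumerate}
\end{minipage}}
\end{center}

In the running time, arithmetic operations and drawing a uniform real number
have unit cost.

\begin{theorem}\label{thm:algo}
Algorithm 1 returns a quotient of width at most
\[
D^{\,O_k(\epsilon^{-\theta_k}\ln^{2k}(4/\epsilon))}.
\]
With probability at least $2/3$, it is an $\epsilon$-quotient. If $\N$ has $n$
nodes and $m$ edges, the running time is
$O_k(m+n\ln n\cdot\epsilon^{-2}\ln^{2k}(4/\epsilon))$.
\end{theorem}
\begin{proof}
Given the earlier rounds, each round satisfies \eqref{eq:prod} with
probability at least $1-1/(3k)$. The deviation is then bounded as in
Theorem~\ref{thm:upper}. The logarithm of the size of each forward sketch is
larger than in that proof by a factor $O_k(\ln^{2k}(4/\epsilon))$. The
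recurrence for $\ln(2M_j)$ is linear, so the final bound grows by the same
factor.

The influences, the pre-sums, and alias tables for sampling edges are computed
in total time $O(m+n)$. The labels of a node have length
$O_k(\epsilon^{-2}\ln^{2k}(4/\epsilon))$, and the groups are found by sorting
them. The sets $X$ and $\{\pm1\}^V$ are never enumerated; only the logarithms
of their sizes enter, through $\tau$.\qed
\end{proof}

\section{Conclusions}
We have determined the worst-case trade-off between width and deviation for
quotients of ReLU networks, at every fixed depth and for
$d\ge\epsilon^{-4}$, up to a constant in the exponent. The optimal width is
polynomial in the number of inputs and independent of the given width. It is
reached by using outgoing as well as incoming weights, and by letting the
errors of merged nodes cancel.

The bounds measure deviation relative to the norms of the layers, so they can
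be pessimistic for a particular trained network. Several questions remain.
Algorithm 1 is correct with high probability but, unlike a bisimulation, comes
with no certificate that can be checked locally. We do not know whether its
logarithmic loss is necessary, and we have not proved a lower bound that
matches Theorem~\ref{thm:smooth}. Finally, our lower bound uses that a group
takes all its incoming weights from one member. The optimal exponent is open
when a group may average or mix the incoming weights of several members.

\end{document}
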